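# Causal Rubrics Alone: When Counterfactual Edits Remove Every Spurious Attribute

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reward models can be hacked through features that correlate with quality without causing it. Srivastava et al. (2025) proposed that editing answers along a few causal attributes suffices to suppress all such features, including unknown ones. We prove this for two-layer ReLU reward models trained with weight decay. Suppose the true reward is a nondegenerate ReLU network of $k$ graded attributes. Then polynomially many *single-attribute* edits force every minimum-norm model, of any width, to put *exactly zero* weight on every spurious attribute and to be accurate on *all* inputs. The number of edits does not depend on the number or scale of the spurious attributes, or on how they are confounded with the causal ones. An approximate version holds with Bradley–Terry labels and imperfect rewrites. We also determine what their Boolean model requires in higher degree. For $\ell_1$ regression of degree $D$ to recover every reward with $M$ monomials, where $D\le M\le 2^D$, it is necessary and sufficient to edit $\Theta\big(\sqrt{D\log M/\log(2+D/\log M)}\big)$ attributes at once.

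## 1 Introduction

A language model aligned against a learned reward model (RM) inherits the errors of that RM. The most damaging errors involve *spurious* attributes, such as length or formatting, which predict preference in the training data and which a policy can change at will.

Most remedies act on the spurious attributes directly, so they require knowing how to vary them. The Crome framework of Srivastava et al. (2025) instead asks a language model for a short rubric of *causal* attributes and rewrites answers one rubric item at a time. The resulting RMs resist perturbations that never appeared in training.

The theory offered for this effect covers Boolean attributes, quadratic rewards and perfect rewrites. Even there it needs a further assumption on the data. If every answer has causal profile $(1,\dots,1)$, then no single flip changes the sparse reward $c_1c_2-c_2c_3+c_3c_4-c_4c_1$, and their estimator returns zero.

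The deeper obstacle is that an edit preserves the spurious attributes, which can encode anything about the original answer. An RM can use them to recognize which answer was edited, and then fit the reward only near that answer. This leads to our question.

> **When do edits of causal attributes alone force a standard learner to ignore all spurious attributes, however many there are and however they are confounded?**

Our contributions are as follows.

1. **Exact Invariance for Neural Reward Models.** Graded single-attribute edits make every minimum-norm ReLU network exactly invariant and uniformly accurate, with no assumption on the spurious attributes (Theorem 3). Best-of-$N$ regret is then small for all $N$ at once.
2. **Noisy Labels and Imperfect Counterfactuals.** The guarantee holds approximately under the Bradley–Terry loss, with a rewriter that disturbs the spurious attributes in every rewrite (Theorem 4).
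3. **A Sharp Depth Law for Boolean Rubrics.** Srivastava et al. remark that their single-flip analysis should extend to higher degree. We show that it does not, even with uniform causal attributes and unlimited data, and we find the necessary number of simultaneous flips up to a constant factor (Theorem 5).

## 2 Related Works

Kaushik et al. (2021) and Joshi and He (2022) analyze causal edits in linear Gaussian models. Bai et al. (2025) give guarantees for linear probes using pairs that vary the *spurious* features and span the spurious subspace. Our model of imperfect rewrites adapts an assumption of Reber et al. (2024).

Weight decay alone need not discard irrelevant directions (Ardeshir et al., 2023). Recovery of ReLU networks through dual certificates is studied by Akiyama and Suzuki (2021), Wang et al. (2022), Zhou and Ge (2024) and Del Grande et al. (2026). Their guarantees use well-spread inputs or conditions on the full data matrix, whereas an adversary controls all but $k$ of our input coordinates. We borrow two known ideas. Weight decay measures changes of slope (Savarese et al., 2019), and kinks along lines reveal neurons (Carlini et al., 2020).

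Our Boolean threshold has the same form as the quantum query complexity of oracle identification (Ambainis et al., 2004; Kothari, 2014). We need an exact polynomial version for sparse strings of unbounded length, and we prove it directly. The proof uses their majority-string strategy, the exact-search sequence of Buhrman et al. (1999), and the error-removal idea of Ettinger et al. (2004). Our lower bound uses complex biases, as does work on population recovery (De et al., 2020).

## 3 Causal Framework for Reward Modeling

A query–answer pair has causal attributes $c$ of dimension $k$ and spurious attributes $s$ of dimension $\ell$. The true reward $R^*$ depends only on $c$. An ideal counterfactual changes chosen coordinates of $c$ and preserves $s$.

### 3.1 Graded Attributes and Neural Reward Models

Here $c\in\mathbb R^k$ and $s\in\mathbb R^\ell$. Writing $z_+=\max(z,0)$, the RM is a network of any finite width:
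$$\hat R(c,s)=\sum_l\alpha_l\big(\langle v_l,c\rangle+\langle u_l,s\rangle+b'_l\big)_+,\qquad \|\hat R\|=\sum_l|\alpha_l|\sqrt{\|v_l\|^2+\|u_l\|^2}.$$
The quantity $\|\hat R\|$ is the usual weight-decay penalty after each neuron is optimally rescaled. Biases are not penalized.

**Remark 1.** The class and the penalty are rotation invariant. The learner may therefore see $(c,s)$ in an unknown orthonormal basis, and it is never told which directions are causal.

### 3.2 Boolean Attributes and Polynomial Reward Models

Here $c\in\{\pm1\}^k$ and $s\in\{\pm1\}^\ell$. The RM is a multilinear polynomial in $(c,s)$ of degree at most $D$, with no constant term. Its penalty $\|\hat R\|_1$ is the sum of its absolute coefficients. The case $D=2$ is the model of Srivastava et al.

## 4 Methodology: Training on Causal Edits Alone

**Step 1: Counterfactual Generation.** Start from answers $(c^t,s^t)$ for $t=1,\dots,n$.

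- In the graded model, build one *ladder* for each answer $t$ and attribute $i$. Its rungs are $(c^t+\tau e_i,s^t)$ for $\tau$ in a grid of step $h$. Consecutive rungs form the training pairs.
- In the Boolean model, the *depth-$r$ augmentation* pairs each answer with every version obtained by flipping at most $r$ causal attributes.

**Step 2: Training.** If labels are exact reward differences, minimize the penalty subject to fitting them. If labels are Bradley–Terry comparisons, minimize the average logistic loss plus $\lambda\|\hat R\|$.

## 5 Theoretical Analysis

**Intuition and Analytical Approach.** Spurious attributes give each neuron a freely adjustable bias for every answer, but they cannot change its causal direction. The bias can place a kink correctly on one ladder. Placing kinks of two *different* true neurons on two ladders of the same answer requires a coincidence between the direction and the answer. A fixed direction has such coincidences on few answers. A learned neuron therefore does the work of at most one true neuron, and the whole norm budget goes to causal weights.

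In the Boolean model, depth-$r$ edits test the coefficient vector against polynomials of degree $r$ in the *index* of a monomial. Recovery follows if such polynomials can tell the true monomials apart while staying bounded.

### 5.1 Main Theoretical Results (Informal)

> **Theorem 1 (Informal; formalized as Theorems 3 and 4).** Let $R^*$ be a nondegenerate ReLU network of width $m$. After $\mathrm{poly}(k,m,1/\varepsilon)$ single-attribute edits, every minimum-norm RM has zero spurious weights and is everywhere within $\varepsilon$ of $R^*$, up to a constant. An approximate version holds with noisy comparisons and imperfect rewrites.

> **Theorem 2 (Informal; formalized as Theorem 5).** In the Boolean model, recovering every reward with $M$ monomials requires edits of depth $\Theta\big(\sqrt{D\log M/\log(2+D/\log M)}\big)$. This is $\Theta(\sqrt D)$ when $D\le M\le\mathrm{poly}(D)$.

**Implications:** Theorem 1 covers spurious variation never seen in training, and its exact form bounds regret under any amount of optimization. Theorem 2 shows that this protection is not automatic. A high-degree polynomial RM can prefer spurious attributes even when it sees every single-flip pair.

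## 6 Ablations

**RQ1: Can the ladders be short?** No. Let $c$ be uniform on $[0,1]$, let $s=\mathbf 1[c>0.5]$ on the original answer, and let
$$R^*=(c-0.2)_+-(c-0.4)_++(c-0.6)_+-(c-0.8)_+.$$
The network $(c-0.4s-0.2)_+-(c-0.4s-0.4)_++0.2\,s_+$ equals $R^*$ on all edits of size at most $0.1$, and its norm is below $2.4$. An invariant network fitting all these edits has total slope variation at least $4$, and hence norm at least $4$.

**RQ2: Is one answer enough?** No. On the ladders through $c=0$, the reward $\sum_i(c_i-\frac12)_+$ has norm $k$ and coincides with $(\sum_ic_i-\frac12)_+$, which has norm $\sqrt k$.

**RQ3: Do irrelevant-query ties lower the Boolean threshold?** No. Add a relevance attribute $c_{\rm rel}$ that equals $-1$ under an irrelevant query. Multiply the reward and the spurious solution of Appendix C.3 by $(1+c_{\rm rel})/2$. Their norms are unchanged, both satisfy every such tie, and $M$ only doubles.

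> **Key Takeaway:** Single-attribute edits protect a ReLU model when they cover a wide range of each attribute and start from varied answers.

## 7 Discussion, Conclusion and Future Work

Causal edits can remove all spurious dependence from a neural RM, at a cost independent of the spurious dimension. For Boolean polynomial RMs the same goal requires simultaneous edits, and we determined how many.

**Future Work.** The main open cases are deeper networks and the dynamics of gradient training.

---

# Supplementary Material

Appendix A states the limitations. Appendix B treats the graded model, and Appendix C treats the Boolean model.

## A Limitations

- **Scope.** The results describe standard penalized estimators. A learner told the causal subspace could simply project onto it, so Theorem 5 is not an information-theoretic lower bound.
- **Model.** Theorems 3 and 4 assume two layers, a realizable reward, and orthogonal causal and spurious directions. They concern networks whose objective is no worse than that of $R^*$, and do not say how to find one.
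- **Data.** Ladders may extend beyond the natural range of an attribute. Labels must carry magnitude information, either directly or through Bradley–Terry noise. Spurious changes that depend systematically on the edit are tolerated only at an inverse-polynomial level.
- **Constants.** The polynomial bounds have large exponents, and we report no experiments.

## B Theoretical Analysis: Graded Attributes

### B.1 Formal Setup

**Assumption 1 (Reward).** $R^*(c)=\sum_{j=1}^m a_j\,z_j(c)_+$, where $z_j(c)=\langle w_j,c\rangle+b_j$, $\|w_j\|=1$ and $a_j\ne0$. Write $A=\sum_j|a_j|$, and let $\omega$ be the smallest nonzero $|w_{ji}|$.

**Assumption 2 (Causal Diversity).** The $c^t$ are i.i.d., and $|z_j(c)|\le1$ almost surely. There is $\kappa\ge1$ such that for all $j\ne j'$, $|\mu|\le1$ and $x>0$,
$$\Pr[|z_j|\le x]\le\kappa x,\qquad \Pr[|z_j+\mu z_{j'}|\le x]\le\kappa x.$$

**Remark.** After rescaling, some $\kappa$ works whenever $c$ has a bounded density with bounded support and the hyperplanes $\{z_j=0\}$ are distinct. The $s^t$ are arbitrary. An adversary may choose them after seeing $R^*$ and every $c^t$.

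Fix a failure probability $\gamma\in(0,1/2)$ and take
$$\rho=\frac{\omega}{8\kappa k^2m^3},\qquad \delta=\frac{\omega^2\rho}{16},\qquad 0<h\le\frac{\delta^2}{160\kappa k^3m^2},\qquad n\ge\frac1{\kappa h}\ln\frac{4m^2}{h\gamma}.$$
Each ladder consists of the pairs $(\tau,\tau+h)$ with $\tau\in h\mathbb Z$ and $|\tau|\le2/\omega$. There are $P\le5nk/(\omega h)$ pairs in total.

**Theorem 3.** *With probability at least $1-\gamma$, the following holds for all $\ell$ and all $s^1,\dots,s^n$. Let $\hat R$ fit the reward differences on the ladders, with $\|\hat R\|\le A$. Then $\alpha_lu_l=0$ for every $l$, and for some constant $b$,*
$$\sup_{c\in\mathbb R^k,\ s\in\mathbb R^\ell}|\hat R(c,s)-R^*(c)-b|\le2hA.$$

Since $R^*$ is feasible and has norm $A$, the theorem covers every minimum-norm interpolant. It continues to apply after adding any correctly labeled pairs or ties. On any candidate set, the maximizer of $\hat R$ has true regret at most $4hA$.

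**Assumption 3 (Imperfect Rewrites).** Each ladder pair is generated and labeled $N$ times independently. Each label is Bernoulli with mean $\sigma(\Delta^*)$, where $\sigma$ is the sigmoid and $\Delta^*$ is the true reward difference. Every rewrite of answer $t$ has its spurious vector in the ball of radius $\Gamma$ about $s^t$. At each rung, the law of that vector is within Wasserstein-1 distance $\zeta$ of a law $Q_t$ on the same ball, where $Q_t$ depends only on $t$.

**Theorem 4.** *Suppose also that $h\le1/A$, and let $\varepsilon\in(0,1)$. There are $\lambda$ and $N_0$, with $1/\lambda$ and $N_0$ polynomial in $n,1/h,1+A,1+\Gamma,1/\varepsilon,\ln(1/\gamma)$, such that the following holds for $N\ge N_0$ and $\zeta\le\lambda$. With probability at least $1-2\gamma$, every network whose penalized logistic loss on the ladders is at most that of $R^*$ satisfies $\sum_l|\alpha_l|\|u_l\|\le\varepsilon$. Moreover, for some $t$ and $b$ and all $(c,s)$,*
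$$|\hat R(c,s)-R^*(c)-b|\le2hA+\varepsilon\big(1+\|c-c^t\|+\|s-s^t\|\big).$$

### B.2 Most Answers Have No Coincidences

Write $z_j^t=z_j(c^t)$. If $w_{ji}\ne0$, true neuron $j$ has a kink on ladder $(t,i)$ at $\tau_{ji}=-z_j^t/w_{ji}$. Call $t$ *good* if:

- **(G1)** $|z_j^t|\ge\rho$ for all $j$.
- **(G2)** $|w_{j_0i}\tau_{ji}-w_{j_0i'}\tau_{j'i'}|\ge\rho$ for all $j_0,i,i'$ and $j\ne j'$ such that $w_{j_0i},w_{j_0i'},w_{ji},w_{j'i'}$ are nonzero.

For good $t$ we have $\rho\le|\tau_{ji}|\le1/\omega$. Taking $j_0=j$ and $i=i'$ in (G2) shows that kinks on one ladder are at least $\rho$ apart.

**Lemma 1.** *With probability at least $1-\gamma$, at least $n/2$ answers are good and the following holds. For all $j\ne j'$ and all $(\mu,\mu')\ne0$, at most $10\kappa hn$ indices $t$ satisfy*
$$|\mu z_j^t+\mu'z_{j'}^t|\le4h\max(|\mu|,|\mu'|).\tag{1}$$

*Proof.* Goodness consists of at most $k^2m^3$ conditions. Each concerns a combination of one or two $z_j$ with coefficients of magnitude at least $\omega$, so it fails with probability at most $\kappa\rho/\omega$. An answer is therefore good with probability at least $7/8$. By Hoeffding's inequality, the first claim fails with probability at most $e^{-n/4}$.

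For (1), by symmetry take $\mu=1$ and $|\mu'|\le1$. Round $\mu'$ toward zero to a multiple of $h$. Then (1) implies one of at most $3m^2/h$ events of the form $|z_j+\mu''z_{j'}|\le5h$, each of probability at most $5\kappa h$. By Chernoff's bound, a given event occurs more than $10\kappa hn$ times with probability at most $e^{-\kappa hn}$. The total failure probability is at most $(4m^2/h)e^{-\kappa hn}\le\gamma$. ∎

We work on this event from now on.

### B.3 A Certificate That Tolerates Arbitrary Biases

Fix a good $t$, and let $G(y)$ be a function of the displacement $y=c-c^t$. For $w_{ji}\neq0$, choose a grid cell $[\tau,\tau+h]$ containing $\tau_{ji}$. The change of slope across it is
$$B_{ji}(G)=\frac{G((\tau+2h)e_i)-G((\tau+h)e_i)}h-\frac{G(\tau e_i)-G((\tau-h)e_i)}h.$$
Define
$$L_{tj}(G)=\operatorname{sign}(a_j)\sum_{i:\,w_{ji}\ne0}|w_{ji}|\,B_{ji}(G).$$
Kinks are more than $4h$ apart, so $B_{ji}(R^*)=a_j|w_{ji}|$. Hence
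$$L_{tj}(R^*)=|a_j|.\tag{2}$$

A *unit* is a function $(\beta+\langle v,y\rangle)_+$ with $\|v\|=1$. Let $\psi_{ji}$ equal $1$ on the chosen cell, decrease linearly to $0$ across the two adjacent cells, and vanish elsewhere. The value of $L_{tj}$ on the unit is
$$\phi_{tj}(v,\beta)=\operatorname{sign}(a_j)\sum_{i:\,v_iw_{ji}\ne0}|v_i||w_{ji}|\,\psi_{ji}(-\beta/v_i).$$
Say that axis $i$ *hits* $j$ if its term is nonzero. A hit implies
$$|\beta+v_i\tau_{ji}|\le2h|v_i|.\tag{3}$$
Each axis hits at most one $j$, so $\sum_j|\phi_{tj}|\le\sqrt k$. Call the unit *pure with target $j$* if some axis hits $j$ and no axis hits another neuron. Call $v$ *near* if it is within $\delta$ of some $\pm w_j$, and *far* otherwise.

**Lemma 2.**

*(a) If a unit is pure with target $j$, then for some $o\in\{\pm1\}$,*
$$|\phi_{tj}|\le1-\tfrac14\|v-ow_j\|^2,\qquad |\beta-oz_j^t|\le2h+\|v-ow_j\|/\omega.$$

*(b) If $v$ is near, then for every good $t$ and every $\beta$, either the unit is pure or $\sum_j|\phi_{tj}|\le1/2$.*

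*(c) If $v$ is far, the average over good $t$ of $\sup_\beta\sum_j|\phi_{tj}(v,\beta)|$ is at most $1-\delta^2/8$.*

*Proof.* (a) Let $I$ be the set of hitting axes. For $i\in I$, the numbers $-\beta/v_i$ and $\tau_{ji}$ have the same sign, because $|\tau_{ji}|>2h$. So every product $v_iw_{ji}$ with $i\in I$ has the sign $o=\operatorname{sign}(\beta z_j^t)$.

Put $X=\sum_{i\in I}|v_iw_{ji}|$ and $Y=\sum_{i\notin I}|v_iw_{ji}|$. Then $|\phi_{tj}|\le X$, and $X+Y\le1$ by Cauchy–Schwarz. Thus $o\langle v,w_j\rangle\ge X-Y\ge2X-1$, which gives $\|v-ow_j\|^2\le4(1-X)$. The second inequality follows from (3) and $z_j^t=-w_{ji}\tau_{ji}$.

(b) Negating $(v,\beta)$ preserves every $\phi_{tj}$, so assume $\|v-w_{j_0}\|\le\delta$. By (3), a hit of $j$ on axis $i$ gives
$$|\beta+w_{j_0i}\tau_{ji}|\le2h+\delta/\omega\le\omega\rho/8.\tag{4}$$
Call axis $i$ inner if $w_{j_0i}\ne0$, and outer otherwise. By (4) and (G2), all inner hits have the same target. An inner hit forces $|\beta|\ge7\omega\rho/8$, while an outer hit forces $|\beta|\le\omega\rho/8$. So a unit with an inner hit is pure. Without an inner hit, $\sum_j|\phi_{tj}|\le\sum_{i\text{ outer}}|v_i|\le\sqrt k\,\delta\le1/2$.

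(c) Call $t$ mixed if, for some $\beta$, an axis $i$ hits $j$ and an axis $i'$ hits $j'\ne j$. Subtracting the two instances of (3) eliminates $\beta$ and gives (1) with
$$\mu=v_i/w_{ji},\qquad \mu'=-v_{i'}/w_{j'i'}.$$
These coefficients do not depend on $t$. By Lemma 1, at most a fraction $20\kappa k^2m^2h$ of the good answers are mixed. Each of them contributes at most $\sqrt k$. Every other good answer contributes at most $1-\delta^2/4$, by (a). The bound on $h$ completes the proof. ∎

### B.4 From the Certificate to Invariance

In this subsection, $O(\cdot)$ hides factors polynomial in $1/h$ and $1+A$. Note that $1/h$ exceeds each of $k,m,1/\omega$ and $1/\delta$.

**Lemma 3.** *Let $Q_t$ be any boundedly supported laws, and put $G_t(y)=\mathbb E_{s\sim Q_t}\hat R(c^t+y,s)$. Let $0\le\eta\le1$. Suppose that $\|\hat R\|\le A+\eta$ and that every ladder increment of every $G_t$ is within $\eta$ of the true one. Then $U:=\sum_l|\alpha_l|\|u_l\|=O(\sqrt\eta)$. Also, for each good $t$ there is $b$ such that for all $y$,*
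$$|G_t(y)-R^*(c^t+y)-b|\le2hA+O(\sqrt\eta)(1+\|y\|).$$

*Proof.* Neurons with $v_l=0$ contribute constants to $G_t$. Rescale the others so that $\|v_l\|=1$. Up to a constant, $G_t$ is then a signed mixture of units. Neuron $l$ contributes mass $|\alpha_l|$ and direction $v_l$, and only the law of its bias depends on $t$. Let $A'$ be the total mass and $A_{\rm far}$ the mass with far directions. By (2),
$$L_{tj}(G_t)=|a_j|+O(\eta).\tag{5}$$

*Invariance.* Sum (5) over $j$, average over good $t$, and apply Lemma 2. This gives
$$A-O(\eta)\le A'-\tfrac{\delta^2}8A_{\rm far}.$$
Since $A'\le A+\eta$, we get $A'=A+O(\eta)$ and $A_{\rm far}=O(\eta)$. The triangle inequality in $\mathbb R^2$ gives $\sqrt{A'^2+U^2}\le\|\hat R\|$, so $U^2=O(\eta)$.

*Matching the neurons.* Fix a good $t$. Give each near unit the deficit $d=1-\operatorname{sign}(\alpha)\sum_j\phi_{tj}$. It is nonnegative by Lemma 2. By (5), its integral against the mass is $O(\eta)$.

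Discard the far units and those with $d\ge\delta^2/4$. Their total mass is $O(\eta)$, so this changes $G_t(y)$ by a constant plus $O(\eta)\|y\|$. By Lemma 2, every remaining unit is pure with some target $j$, has the sign of $a_j$, and satisfies $\|v-ow_j\|\le2\sqrt d\le\delta$. By (5), the remaining units with target $j$ have mass $|a_j|+O(\eta)$.

Replace each remaining unit by $(o\,z_j(c^t+y))_+$. By Lemma 2(a), its value changes by at most $2h+2\sqrt d\,(1/\omega+\|y\|)$. The integral of $\sqrt d$ is $O(\sqrt\eta)$ by Cauchy–Schwarz. Since $(-z)_+=z_+-z$, there are $\xi\in\mathbb R^k$ and $b$ with
$$G_t(y)=R^*(c^t+y)+\langle\xi,y\rangle+b+E(y),\qquad |E(y)|\le2hA+O(\sqrt\eta)(1+\|y\|).$$
Here $E$ collects the discarded units, the mass errors and the replacement errors.

*Removing the linear term.* Consider the cell $[0,h]$ of ladder $i$. A remaining unit has $|\beta-oz_j^t|\le\rho/8$, and $|z_j^t|\ge\rho$. So the unit and its replacement are both active throughout this cell or both inactive throughout it. Their increments differ by at most $2h\sqrt d$. Hence $E(he_i)-E(0)=O(\sqrt\eta)$. The increment of $G_t$ is within $\eta$ of the true one, so $\xi_i=O(\sqrt\eta)$. ∎

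**Proof of Theorem 3.** Apply Lemma 3 with $\eta=0$ and $Q_t$ the point mass at $s^t$. ∎

**Proof of Theorem 4.** Fix a ladder pair. For a neuron with $\|(v,u)\|\le1$, let $X$ be the difference of its outputs on the two rewritten rungs. Both inputs lie in a fixed ball of radius $1+\Gamma$. Clipping the preactivation at the center of that ball to $[-1-\Gamma,1+\Gamma]$ does not change $X$. By the contraction inequality, the class of all such $X$ has Rademacher complexity at most an absolute constant times $(1+\Gamma)/\sqrt N$, in every dimension.

Let $Y$ be the label, and let a bar denote the average over the $N$ repetitions. Apply symmetrization, McDiarmid's inequality and a union bound over pairs. With probability at least $1-\gamma$, all pairs and neurons satisfy
$$|\bar X-\mathbb EX|\le e,\qquad \big|\overline{(\sigma(\Delta^*)-Y)X}\big|\le e,\qquad e=C(1+\Gamma)\sqrt{\ln(2P/\gamma)/N},$$
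where $C$ is an absolute constant. By linearity, these bounds hold for a whole network with $e\|\hat R\|$ in place of $e$.

If the predicted difference is $\Delta^*+x$, the excess logistic loss is $(\sigma(\Delta^*)-Y)x+H(x)$, where $H$ is convex. Since $|\Delta^*|\le hA\le1$ and $\sigma'\ge1/10$ on $[-2,2]$, we have $H(x)\ge\min(x^2,|x|)/20$. Let $\bar x_p$ be the average error on pair $p$. Comparing objectives and using Jensen's inequality gives
$$\frac1{20P}\sum_p\min(\bar x_p^2,|\bar x_p|)+\lambda\|\hat R\|\le\lambda A+e(\|\hat R\|+A).$$

Take $\lambda\le1/2$ with $40P\lambda A\le1$, and choose $N_0$ so that $e\le\lambda^2$. Then
$$\|\hat R\|\le A+4A\lambda,\qquad |\bar x_p|\le\sqrt{40P\lambda A}.$$
Each increment of $G_t$ differs from the average predicted difference by at most $(e+2\zeta)\|\hat R\|$. So Lemma 3 applies with $\eta$ at most a polynomial multiple of $\sqrt\lambda$. Finally,
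$$|\hat R(c^t+y,s)-G_t(y)|\le U(\|s-s^t\|+\Gamma).$$
A sufficiently small inverse-polynomial $\lambda$ gives both claims. ∎

## C Theoretical Analysis: Boolean Attributes

### C.1 Formal Setup

Write $\chi_T(c)=\prod_{i\in T}c_i$. Call a nonempty sample *nondegenerate* if every nonconstant monomial in $s$ of degree at most $D$ takes both signs on it. This excludes trivial ties, such as $c_1$ against $c_1s_1$ when $s_1$ is always $1$. If each such monomial takes each sign with probability at least $p$, then $O(p^{-1}(D\log(\ell+1)+\log(1/\gamma)))$ random answers are nondegenerate with probability $1-\gamma$.

Let $r^*(D,M)$ be the least $r$ with the following property. For all $k$ and $\ell$, all rewards of degree at most $D$ with at most $M$ monomials, and all nondegenerate samples, $R^*$ is the unique minimum-$\ell_1$ fit to the depth-$r$ augmentation.

**Theorem 5.** *For $2\le D\le M\le2^D$,*
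$$r^*(D,M)=\Theta(\Phi),\qquad \Phi=\sqrt{\frac{D\ln M}{\ln(2+D/\ln M)}}.$$
*Moreover, for $1\le r\le\epsilon_0\Phi$, where $\epsilon_0>0$ is an absolute constant, there is a nondegenerate sample with exactly uniform causal attributes on which every minimizer uses spurious attributes. This remains true if all reward differences between original answers are also supplied.*

### C.2 Upper Bound

Identify a set $T\subseteq[k]$ with its indicator vector.

**Lemma 4.** *Let $\mathcal S$ be a family of at most $M+1$ sets, each of size at most $D$. There are polynomials $p_B$, for $B\in\mathcal S$, of degree $O(\Phi)$ such that $p_B(B)=1$. They satisfy $p_B(T)\ge0$ and $\sum_Bp_B(T)\le1$ whenever $|T|\le D$.*

*Proof.* We describe a randomized procedure whose outcome probabilities are polynomials in $T$, and then remove its error.

*Step 1: Search.* For an integer $1\le i\le3D$, let $\nu=\lceil\pi\sqrt{3D/i}\rceil$. Define $f_i$ by
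$$f_i(x)=\Big(\frac{\sin\nu\theta}{\nu\sin\theta}\Big)^2\quad\text{at}\quad x=\frac{i\sin^2\theta}{\sin^2(\pi/\nu)}.$$
This is a polynomial of degree $\nu-1$. It maps $[0,3D]$ into $[0,1]$, with $f_i(0)=1$ and $f_i(i)=0$. Since $\nu\sin(\pi/\nu)\ge2$, it is at most $1/4$ on $[i,3D]$.

For a set $Z$ with $x=|T\triangle Z|\le3D$, the operation $\mathrm{Search}_i(Z)$ fails with probability $f_i(x)$. Otherwise it returns a uniform element of $T\triangle Z$. It returns $j$ with probability $\mathbf 1[j\in T\triangle Z]\,(1-f_i(x))/x$, and the quotient is a polynomial in $x$. So every outcome probability is a polynomial in $T$ of degree at most $\pi\sqrt{3D/i}$. Reading one coordinate of $T$ has degree one.

*Step 2: Identification.* Put
$$L=\ln(M+1)\le D,\qquad \vartheta=\tfrac12(L/D)^{1/4},\qquad t=\lceil L/\ln(1/\vartheta)\rceil\le3D.$$
Start with the candidate family $\mathcal S$, and choose $J$ uniformly from $\{1,\dots,8t\}$. Each round proceeds as follows.

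1. While some coordinate has frequency in $[\vartheta,1-\vartheta]$ among the candidates, read it and discard the candidates that disagree.
2. Let $Z$ be the set of coordinates with frequency above $1-\vartheta$. The frequencies sum to at most $D$, so $|Z|\le2D$.
3. If this is round $J$, run $\mathrm{Search}_i(Z)$ for $i=t,t-1,\dots,1$, toggling each returned element in $Z$. Output $Z$ and stop.
4. Otherwise run $\mathrm{Search}_t(Z)$. If it returns $j$, discard the candidates that agree with $Z$ at $j$. Abort if none remain.

Each read shrinks the family by a factor of at most $1-\vartheta$, so there are at most $L/\vartheta$ reads.

Suppose $T\in\mathcal S$. Then $T$ is never discarded. Each successful search in item 4 keeps less than a fraction $\vartheta$ of the family, so there are at most $t$ successes. Imagine running all $8t$ rounds using item 4. A round with $|T\triangle Z|>t$ succeeds with probability at least $3/4$, so the expected number of such rounds is at most $4t/3$. Thus $|T\triangle Z|\le t$ in round $J$ with probability at least $5/6$.

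In that case the output is $T$. Indeed, $\mathrm{Search}_i$ cannot fail when exactly $i$ disagreements remain, so at most $i-1$ remain after it.

Let $P_B(T)$ be the probability of output $B$. It is a sum, over execution paths, of products of the step polynomials. A path that is impossible for $T$ contributes zero, because the factor for its first impossible step vanishes. The degree is $O(L/\vartheta+\sqrt{Dt})$. Here $L/\vartheta=2\sqrt{DL}\,(L/D)^{1/4}$, and $M\ge D$ gives $t=O(L/\ln(2+D/L))$. So the degree is $O(\Phi)$.

*Step 3: Removing the error.* The matrix $\Pi_{B'B}=P_B(B')$, indexed by $\mathcal S$, satisfies $\|I-\Pi\|_{\infty\to\infty}\le1/3$. Hence $\|\Pi^{-1}\|_{\infty\to\infty}\le3/2$. Put $g_B=\sum_CP_C\,(\Pi^{-1})_{CB}$. Then $g_B(B')=\mathbf 1[B=B']$ on $\mathcal S$, and $\sum_B|g_B(T)|\le3/2$ for $|T|\le D$. Set
$$V=\sum_Bg_B^2\le\tfrac94,\qquad p_B=g_B^2(3-V)^2/4.$$
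The identity $4-V(3-V)^2=(V-1)^2(4-V)$ gives $\sum_Bp_B\le1$. The degree grows by a factor of at most six. ∎

**Proof of the upper bound.** Write $R^*=\sum_B\theta_B\chi_B$, and apply Lemma 4 to its support together with $\varnothing$. Let $r$ be one more than the resulting degree. Let $\hat R=\sum_{T,W}\hat\theta_{T,W}\chi_T(c)\chi_W(s)$ fit the data, and fix an answer $(c,s)$ in the sample.

The error $\hat R(\cdot,s)-R^*=\sum_TE_T\chi_T$ is constant on the Hamming ball of radius $r$ about $c$. Its value after flipping a set $U$ is $\sum_TE_T\chi_T(c)(-1)^{|T\cap U|}$. The functions $T\mapsto(-1)^{|T\cap U|}$ with $|U|\le r$ span the polynomials of degree at most $r$. Therefore
$$\sum_TE_T\chi_T(c)\,Q(T)=0\quad\text{whenever }\deg Q\le r\text{ and }Q(\varnothing)=0.\tag{6}$$

Take
$$Q(T)=\sum_{B\ne\varnothing}\operatorname{sign}(\theta_B)\chi_B(c)\,p_B(T)\Big(1-\frac{|T\triangle B|}{2D}\Big).$$
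On the support, $\chi_T(c)Q(T)=\operatorname{sign}(\theta_T)$. For every other $T$ of size at most $D$, $|Q(T)|<1$. By (6),
$$\sum_{T,W}\hat\theta_{T,W}\,\chi_W(s)\chi_T(c)Q(T)=\|R^*\|_1.$$
Hence $\|\hat R\|_1\ge\|R^*\|_1$.

If equality holds, every nonzero $\hat\theta_{T,W}$ has $T$ in the support and $\chi_W(s)=\operatorname{sign}(\hat\theta_{T,W}\theta_T)$. This holds for every answer in the sample, so nondegeneracy forces $W=\varnothing$. Taking $Q=p_B$ in (6) now gives $\hat\theta_{B,\varnothing}=\theta_B$. ∎

### C.3 Lower Bound

Group $2q$ attributes into $q$ blocks of two. On a block $a=(a_1,a_2)$, let $f(a)=1-\zeta(a_1+a_2+a_1a_2)$, where $0<\zeta\le1/6400$. Then $f$ takes only the values $1-3\zeta$ and $1+\zeta$. Let $F$ be the product of $f$ over the blocks. Counting its constant term,
$$\|F\|_1=(1+3\zeta)^q,\qquad 0<F\le(1+\zeta)^q.$$
The next lemma imitates $F$ near every point at a total cost well below $\|F\|_1$. Hats denote coefficients.

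**Lemma 5.** *For every $r$ there are real polynomials $F_c$, one for each $c\in\{\pm1\}^{2q}$, such that $F_c(c')=F(c')$ whenever $c'$ differs from $c$ in at most $r$ blocks, and*
$$\sum_T\max_c|\widehat{F_c}(T)|\le\exp\big(\tfrac32\zeta q+80r\sqrt\zeta\big).$$

*Proof.* Put $\alpha=80\sqrt\zeta\le1$. For complex $w\neq0$, define
$$x(w)=\frac{\cosh\alpha-(w+w^{-1})/2}{1+\cosh\alpha},\qquad y(w)=\frac{w-w^{-1}}{2\sinh\alpha}.$$
At $w=e^\alpha$ we have $x=0$ and $y=1$. At $w=e^{i\theta}$, $x$ lies in $(0,1]$ and $y$ is purely imaginary, with
$$|y|^2\le2(1-\cos\theta)/\alpha^2\le6x/\alpha^2.$$

For block values $a$ and $a'$, set
$$H_{a,w}(a')=1-x(w)\mathbf 1[a'\ne a]+y(w)\Big(\frac{f(a')}{f(a)}-1\Big).$$
Thus $H_{a,w}(a)=1$ for all $w$, and $H_{a,e^\alpha}(a')=f(a')/f(a)$.

Let $|w|=1$, and expand $H_{a,w}$ in the four monomials of $a'$. The real parts of the coefficients have magnitudes $1-3x/4,\ x/4,\ x/4,\ x/4$. These do not depend on $a$, they sum to one, and each is at least $x/4$. Since $|f(a')/f(a)-1|\le8\zeta$, each imaginary part has magnitude at most $8\zeta|y|$. Using $\sqrt{u^2+v^2}\le u+v^2/(2u)$ for $u>0$, we get
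$$\sum_T\max_a|\widehat{H_{a,w}}(T)|\le1+4\cdot\frac{128\zeta^2|y|^2}{x}\le1+\frac{3072\zeta^2}{\alpha^2}\le1+\frac\zeta2.\tag{7}$$

Let $K_{c,c'}(w)$ be the product of $H_{c_b,w}(c'_b)$ over the blocks $b$. If at most $r$ blocks differ, then $w^{-r}K_{c,c'}(w)$ is a polynomial in $1/w$. Let $\mathcal P$ be the Poisson probability measure on the unit circle for the point $e^{-\alpha}$. Poisson's formula then gives
$$\frac{F(c')}{F(c)}=K_{c,c'}(e^\alpha)=e^{\alpha r}\int e^{-ir\theta}K_{c,c'}(e^{i\theta})\,d\mathcal P(\theta).$$
For every $c'$, define $F_c(c')$ as $F(c)$ times the real part of the right-hand side. By (7), the sum in the lemma is at most $(1+\zeta)^qe^{\alpha r}(1+\zeta/2)^q$. ∎

**Proof of the lower bound.** Since $r^*\ge1$, we may assume $D\ge9$. Let $q=\lfloor D/9\rfloor$, so that $3eq\le D\le M$. Let $t\ge1$ be the largest integer at most $q$ with $(3eq/t)^t\le M$.

We first check that $\sqrt{qt}=\Omega(\Phi)$. This is clear if $t=q$. Otherwise put $X=3eq/(t+1)$, so that $(t+1)\ln X>\ln M$. Then $D/\ln M\ge X/\ln X\ge\sqrt X$, and hence $t+1>\ln M/(2\ln(D/\ln M))$.

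*The reward.* Put $\Lambda=t/6400$ and $\zeta=\Lambda/q$. Let $F_{>t}$ be the part of $F$ whose monomials involve more than $t$ blocks. Then
$$\|F_{>t}\|_1\le\sum_{j>t}(3e\Lambda/j)^j\le\sum_{j\ge2}(3e/6400)^j\le\Lambda/50.$$
Add one attribute $c_0$ and set $R^*=c_0(F-F_{>t})$. This reward has no constant term and at most $(3eq/t)^t\le M$ monomials. Also $\|R^*\|_1\ge e^{2.9\Lambda}-\Lambda/50$.

*A cheaper local fit.* Suppose $1\le r\le\sqrt{qt}/12800$. The polynomial $c_0(F_c-F_{>t})$ equals $R^*$ on an answer with block values $c$ and on all its depth-$r$ edits. Let $\mu_T$ be the largest magnitude, over $c$, of its coefficient on $T$. Since $80r\sqrt\zeta\le\Lambda/2$, Lemma 5 gives
$$\sum_T\mu_T\le e^{2\Lambda}+\Lambda/50<\|R^*\|_1.$$

*The spurious attributes.* As a function of $c$, the coefficient on $T$ is $\mu_T$ times a convex combination of $\{\pm1\}$-valued functions. Make each such function a spurious attribute, evaluated at the original answer and preserved by edits. Substituting these attributes for the coefficients gives a single polynomial in the causal and spurious attributes. It has degree at most $2q+2\le D$ and norm $\sum_T\mu_T$. It equals $R^*$ on every answer and every edit.

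To make the sample nondegenerate, replace each spurious attribute by a group of $K>D$ copies, exactly one of which is negated. Include every causal profile with every choice of negated copies, so the causal attributes are exactly uniform. A nonconstant spurious monomial of degree at most $D$ contains a nonempty proper subset of some group. Moving that group's negated copy into or out of the subset changes its sign.

Each original attribute is the sum of its copies divided by $K-2$. So the norm grows by the factor $K/(K-2)$, and stays below $\|R^*\|_1$ for large $K$.

Finally, a feasible polynomial that ignores $s$ has the same increments as $R^*$ on every edge of the causal cube, and therefore equals $R^*$. Since $R^*$ is not a minimizer, every minimizer uses spurious attributes. The cheaper fit matches reward values, so adding comparisons between original answers does not change this. ∎
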